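\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,float}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{\mathcal{C}^*}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\gain}{gain}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\vol}{vol}
\newcommand{\CLEAN}{\textnormal{\textsc{Clean}}}
\newcommand{\CHECK}{\textnormal{\textsc{Check}}}
\newcommand{\ROUND}{\textnormal{\textsc{Round}}}

\title{A short analysis of pivoting after the removal of good clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The pivot algorithm for correlation clustering has approximation ratio exactly $3$. A theorem of Lolck, Thorup and Yan says that if near-cliques are taken out before every pivot step, the ratio drops to $2.9991$, with running time $O(m\log n)$. We give a short, self-contained proof for the same algorithm with the same parameters, and obtain the ratio $2.997$. We also show that four of our lemmas suffice for a linear time $2.997$-approximation that uses no queue, no sampling test and no rounding.
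\end{abstract}

\section{Introduction}
In correlation clustering we are given a graph $G=(V,E)$ and must partition $V$ into clusters. A pair of vertices is \emph{violated} if it is an edge between two clusters or a non-edge inside one. The aim is to violate as few pairs as possible, and we write $\opt(G)$ for the minimum.

\subsection{Prior work}
Bansal, Blum and Chawla \cite{BBC04} posed the problem and found the first constant approximation. Ailon, Charikar and Newman \cite{ACN08} obtained ratio $3$ with the pivot algorithm, which keeps cutting off a random vertex together with its neighbours. Linear programming led to the ratios $2.06$ \cite{CMSY15} and $1.485+\eps$ \cite{CCL24}, and a recent preprint gets just below $4/3$ \cite{AK27}. Ratios below $2$ can also be reached by local search \cite{CLP24}, and even in linear time \cite{CCL26}, but with long analyses and large constants.

Two papers beat $3$ while staying close to the pivot algorithm. Behnezhad, Charikar, Cohen-Addad, Ghafari and Ma \cite{BCC25} move vertices into and out of each pivot cluster. They prove ratio $2.997$ by a fractional charging scheme that also uses triangles avoiding the pivot. Lolck, Thorup and Yan \cite{LTY26} leave the pivot step alone and remove near-cliques before it. Their theorem is the subject of this paper.

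\subsection{Technical Overview}
Algorithm~\ref{alg:main} is the algorithm of \cite{LTY26}. Its parameters and subroutines are restated below, unchanged. Here $N(v)$ is the current neighbourhood of $v$, including $v$, and we call $d(v)=|N(v)|$ the degree.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} returns a clustering of expected cost at most $2.997\opt(G)$ in expected time $O(m\log n)$.
\end{theorem}

\begin{algorithm}[H]
\caption{Pivoting after the removal of good clusters \cite{LTY26}}\label{alg:main}
\begin{algorithmic}[1]
\State Put $q(d(v))$ copies of each vertex $v$ in a multiset $Q$.
\While{$G$ has a vertex}
  \If{$Q\neq\emptyset$}
    \State Take a copy of some vertex $v$ out of $Q$.
    \If{$v$ is still in $G$, $\CHECK(v)$ accepts, and $K=\CLEAN(v)$ is non-empty}
      \State Output the cluster $\ROUND(K)$ and remove it from $G$.
    \EndIf
  \Else
    \State Output $N(u)$ for a uniformly random $u$ and remove it from $G$. \Comment{pivot step}
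  \EndIf
\EndWhile
\Statex Edges are deleted one at a time. Whenever a degree $d(v)$ drops to $i$, add $p(i)$ copies of $v$ to $Q$.
\end{algorithmic}
\end{algorithm}

As in \cite{CMSY15,LTY26}, we account for one removal at a time. Removing a set $S$ has a price $\cost(S)$, the number of non-edges inside $S$ plus the number of edges leaving it. In return the optimum falls by $\gain(S)=\opt(G)-\opt(G-S)\ge0$. Put $\vol(S)=\sum_{v\in S}d(v)$. We prove one statement for each of the three parts of the algorithm. The terms $\eps$-good and very good, defined in Section~\ref{sec:prelim}, both describe clusters that are nearly isolated cliques.

\begin{theorem}\label{thm:pivot}
A pivot step has $\E[\cost]\le3\,\E[\gain]$. If $G$ has no very good cluster, it has $\E[\cost]\le2.996\,\E[\gain]$.
\end{theorem}

The corresponding bound in \cite{LTY26} comes from a table of sixteen triangle types and five weighted triangle counts. We keep their idea of breaking up what is left of the pivot's optimal cluster, and their use of squared error counts. The table and the counts are replaced by one inequality, which involves only the number of errors in a triple and whether it has exactly two edges.

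\begin{theorem}\label{thm:locate}
Every set given to $\ROUND$ is $\eps$-good. With probability at least $3/4$, no pivot step is made while $G$ has a very good cluster. The expected time spent on $Q$, $\CHECK$ and $\CLEAN$ is $O(m\log n)$.
\end{theorem}

Here we follow the argument of \cite{LTY26}, with one form of the Chernoff bound covering all four tail estimates.

\begin{theorem}\label{thm:round}
If $K$ is $\eps$-good, then $S=\ROUND(K)$ has $\E[\cost(S)]\le2.91\,\E[\gain(S)]$ and is computed in time $O(\vol(S))$.
\end{theorem}

In \cite{LTY26}, cost and gain are each split into six terms and compared vertex by vertex. We count only the pairs on which $S$ and the optimum disagree, and we sum before comparing.\footnote{This also avoids two numerical problems in the first version of \cite{LTY26}. The vertex-by-vertex comparison there needs the factor $(2-3.5\eps)/(1-4\eps)>3$ when $K\subseteq N(v)$ and $|N(v)\setminus K|=(1-2\eps)|K|$. Also, the pivot bound there evaluates to $2.99917\ldots$, slightly above $2.9991$.}

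\begin{proof}[Proof of Theorem~\ref{thm:main}]
Call a removal \emph{premature} if it is a pivot step made while $G$ has a very good cluster. This is determined before the pivot is drawn. By Theorems~\ref{thm:pivot} and~\ref{thm:round}, given the past, the expected cost of a removal is at most $2.996$ times its expected gain, or $3$ times if it is premature. The gains are non-negative and sum to $\opt(G)$. So by Theorem~\ref{thm:locate} the expected total cost is at most
\[
\bigl(2.996+0.004\Pr[\text{some removal is premature}]\bigr)\opt(G)\le2.997\opt(G).
\]
The removed clusters have total volume $O(m)$, so the running time follows from Theorems~\ref{thm:locate} and~\ref{thm:round}.
\end{proof}

\subsection{Structure of the paper}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:pivot}, \ref{sec:locate} and~\ref{sec:round} prove Theorems~\ref{thm:pivot}, \ref{thm:locate} and~\ref{thm:round}, using no outside result except the Chernoff bound. Section~\ref{sec:linear} is not needed for Theorem~\ref{thm:main}. It shows how much of the proof can be dropped if one is free to change the algorithm.

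\section{Preliminaries}\label{sec:prelim}
The input has $n$ vertices and $m$ edges. We assume it has no isolated vertices, so $2\le n\le2m$. Adjacency arrays and a hash table let us sample a neighbour, test a pair and delete an edge in constant expected time.

For the current graph, fix an optimal clustering $\Cs$ and let $C(v)$ be the cluster of $v$. An \emph{error} is a pair violated by $\Cs$, so $v$ lies in $e(v)=|N(v)\triangle C(v)|$ errors. A pair \emph{touches} $S$ if it has an endpoint in $S$, and $\err(S)$ is the number of errors touching $S$. Restricting $\Cs$ to $G-S$ shows that $\gain(S)\ge\err(S)$.

\begin{definition}
A non-empty set $K$ is \emph{$\eps$-good} if $|N(v)\triangle K|\le\eps|K|$ for all $v\in K$. The \emph{core} of a set $C$ is $A(C)=\{v\in C:|N(v)\triangle C|\le|C|/36\}$. We call $C$ \emph{very good} if $|C|\ge2$ and $|C\setminus A(C)|\le|C|/36$.
\end{definition}

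The parameters chosen in \cite{LTY26} are $\eps_0=0.0287$, $\delta=\gamma=\eps_0/100$ and
\[
\alpha=\frac{2\eps_0+2\delta}{(1-\eps_0)(1-2\gamma)}\approx0.0597,\quad
\beta=\frac{2\eps_0/(1-\eps_0)+\delta}{(1+\delta)(1-2\gamma)}\approx0.0594,\quad
\eps=\frac{\alpha+\beta}{1-\beta}\approx0.127.
\]
(Our $\eps_0$ and $\eps$ are their $\eps$ and $\eps'$.) The only numerical facts we need are
\begin{equation}\label{eq:param}
(1-2\gamma)\min(\alpha,\beta)\ge1/17,\qquad \eps\le1/7,\qquad \delta\le1/2000 .
\end{equation}

\section{The pivot when no cluster is very good}\label{sec:pivot}
A \emph{bad triangle} is a triple of vertices spanning exactly two edges. Every bad triangle contains an error. Let $T$ be the number of bad triangles, and let $W=\sum_ve(v)^2$. The analysis of \cite{ACN08} amounts to the next lemma without the term $W/3$.

\begin{lemma}\label{lem:count}
$\sum_u\cost(N(u))=3T$ and $\sum_u\gain(N(u))\ge T+W/3$.
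\end{lemma}
\begin{proof}
A pair $vw$ is counted in $\cost(N(u))$ exactly when $uvw$ is a bad triangle. This gives the equality.

Cluster $G-N(u)$ as in $\Cs$, but break $C(u)\setminus N(u)$ into singletons. Give $u$ a point for each error that disappears, either because it touches $N(u)$ or because it is a non-edge inside $C(u)\setminus N(u)$. Take a point away for each edge inside $C(u)\setminus N(u)$. Then $\gain(N(u))$ is at least the score of $u$.

The errors at $u$ itself give $e(u)$ points. Any other point is won or lost by $u$ on a pair $vw$ avoiding $u$, and we book it to the triple $uvw$. We claim that a triple with $j$ errors scores at least
\[
\mathbf 1[\text{the triple is a bad triangle}]+\frac23\binom j2 .
\]
\begin{itemize}
\item Suppose it has at least two edges. Then each pair touches the neighbourhood of the third vertex, so the score is $j$. This suffices, since $j\ge1+\frac23\binom j2$ for $j=1,2,3$, and the triple is not bad if $j=0$.
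\item Suppose it has at most one edge and lies in one cluster of $\Cs$. Then each non-edge wins a point and each edge loses one. The score is $3$ with $j=3$, or $1$ with $j=2$.
\item Otherwise no point is lost, and the errors are at most one edge and one non-edge. If both occur, say the edge $vw$ and the non-edge $uv$, then $w$ wins a point on $uv$.
\end{itemize}
The sum of $\binom j2$ over all triples counts the pairs of errors with a common endpoint. So the total score is at least $T+\frac23\sum_v\binom{e(v)}2+\sum_ve(v)\ge T+W/3$.
\end{proof}

Only very good clusters can make $W$ small compared with $T$. Let $L$ be the sum of $e(v)|C(v)|$ over all $v$ that lie in the core of a very good cluster of $\Cs$.

\begin{lemma}\label{lem:T}
$T\le217\,W+L$.
\end{lemma}
\begin{proof}
A bad triangle consists of an error and a neighbour of one of its endpoints. Hence
\[
T\le\sum_ve(v)d(v)\le W+\sum_{C\in\Cs}|C|\sum_{v\in C}e(v).
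\]
Fix $C\in\Cs$ and put $W_C=\sum_{v\in C}e(v)^2$. If more than $|C|/36$ of its vertices are outside the core, then $W_C\ge(|C|/36)^3$, and Cauchy--Schwarz gives $|C|\sum_{v\in C}e(v)\le\sqrt{|C|^3W_C}\le216\,W_C$. Otherwise $C$ is an isolated vertex, which contributes nothing, or $C$ is very good. In the latter case its core is counted in $L$, and its other vertices have $|C|e(v)\le36\,e(v)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pivot}]
Lemma~\ref{lem:count} gives the factor $3$. Without very good clusters we have $L=0$, so $T+W/3\ge\frac{652}{651}T$, and the factor is at most $3\cdot\frac{651}{652}<2.996$.
\end{proof}

\section{Finding the very good clusters}\label{sec:locate}
The procedure $\CLEAN(v)$, which goes back to \cite{CCL24}, computes
\[
K=\{u\in N(v):|N(u)\triangle N(v)|\le\alpha d(v)\}.
\]
It returns $K$ if $|K|\ge(1-\beta)d(v)$, and $\emptyset$ otherwise. Call $v$ \emph{ripe} if all but at most $d(v)/17$ vertices $u\in N(v)$ have $|N(u)\triangle N(v)|\le d(v)/17$. By \eqref{eq:param}, if $v$ is ripe then $\CLEAN(v)$ returns a set containing $v$.

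\begin{lemma}\label{lem:clean}
(a) A non-empty output of $\CLEAN$ is $\eps$-good.

(b) Let $A\subseteq C$ satisfy $|C\setminus A|\le|C|/35$, and $|N(u)\triangle C|\le|C|/35$ for all $u\in A$. Then every $v\in A$ is ripe, and $\CLEAN(v)\supseteq A\cap N(v)$.
\end{lemma}
\begin{proof}
(a) For $u\in K$ we have $|N(u)\triangle K|\le(\alpha+\beta)d(v)\le\eps|K|$.

(b) For $u,v\in A$, both $|N(u)\triangle N(v)|$ and $|N(v)\setminus A|$ are at most $2|C|/35$. This is at most $d(v)/17$, because $d(v)\ge34|C|/35$.
\end{proof}

Since $\CLEAN(v)$ takes time $O(d(v)^2)$, it is guarded by the test $\CHECK(v)$. This test draws $\lceil\frac{16}{\beta\gamma^2}\ln d(v)\rceil$ vertices $u$ from $N(v)$, uniformly and independently. For each $u$ it draws $\lceil\frac8{\alpha\gamma^2}\ln\frac2{\beta\gamma}\rceil$ further vertices from $N(v)$, and \emph{flags} $u$ if the fraction of them outside $N(u)$ exceeds $\tau_u=\frac12\bigl(1+(1-\gamma)\alpha-d(u)/d(v)\bigr)$. It rejects if more than a $(1-\gamma)\beta$ fraction of the samples $u$ are flagged, and accepts otherwise.

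\begin{lemma}\label{lem:check}
With probability at least $1-d(v)^{-2}$, $\CHECK(v)$ accepts if $v$ is ripe and rejects if $\CLEAN(v)=\emptyset$.
\end{lemma}
\begin{proof}
Suppose we compare the average of $s$ independent $0/1$ variables of mean $\mu$ with a threshold $\tau\ne\mu$. By the Chernoff bounds, the outcome differs from that of comparing $\mu$ with $\tau$ with probability at most $\exp(-s(\mu-\tau)^2/(2M))$, for any positive $M\ge\max(\mu,\tau)$. If $|\mu-\tau|\ge\gamma M/2$, this is at most $\exp(-s\gamma^2M/8)$. We apply this at both levels.

Fix $u$, and let $x=|N(u)\triangle N(v)|/d(v)$ and $\mu=|N(v)\setminus N(u)|/d(v)\le x$. Then $\mu-\tau_u=\frac12(x-(1-\gamma)\alpha)$, so $M=\max(x,\alpha)$ bounds both $\mu$ and $\tau_u$. If $x\ge\alpha$ or $x\le(1-2\gamma)\alpha$, then $|\mu-\tau_u|\ge\gamma M/2$. So, except with probability $\beta\gamma/2$, the vertex $u$ is flagged in the first case and unflagged in the second.

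Now let $\mu$ be the probability that a random $u$ is flagged. If $\CLEAN(v)=\emptyset$, then $\mu\ge\beta-\beta\gamma/2$. If $v$ is ripe, then $\mu\le(1-2\gamma)\beta+\beta\gamma/2$ by \eqref{eq:param}. In both cases the bound applies with $\tau=(1-\gamma)\beta$ and $M=\max(\mu,\beta)$, and gives $d(v)^{-2}$.
\end{proof}

No copies are added to $Q$ at degree $1$. At degree $i\ge2$ the numbers of copies are
\[
q(i)=\left\lceil\frac{2(1+\delta)\ln n}{\ln(i/(1+\delta))}\right\rceil,\qquad
p(i)=\left\lceil\frac{2(1+\delta)\ln n}{\delta i\ln(i/(1+\delta))}\right\rceil .
\]

\begin{proof}[Proof of Theorem~\ref{thm:locate}]
The first claim is Lemma~\ref{lem:clean}(a).

For the second, suppose that at some time $Q$ is empty and $C$ is very good. Let $A=A(C)$ and the degrees $d(\cdot)$ refer to this time. Go back to the first moment $t_0$ at which every $u\in A$ had degree at most $(1+\delta)d(u)$. Let $v\in A$ be the last vertex to get there, or any vertex of $A$ if $t_0$ is the start. Put $d=d(v)$, and note that $d\ge35|C|/36>1$.

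From $t_0$ on, the neighbourhood of each $u\in A$ differed from $C$ in at most $|C|/36+\delta d(u)\le|C|/35$ vertices. So $v$ was ripe throughout, by Lemma~\ref{lem:clean}(b). In this period $v$ also received at least $r=2\ln n/\ln d$ copies. Indeed, each integer $i\in[d,(1+\delta)d]$ has $q(i)\ge r$ and $p(i)\ge r/(\delta d)$. There are at least $\delta d$ such integers, and the degree of $v$ either started at one of them or dropped to each in turn.

Thus $\CHECK(v)$ was called at least $r$ times while $v$ was ripe and had degree at least $d$. Every such call rejected, as otherwise $v$ would have been removed. For fixed $v$ and $d$, Lemma~\ref{lem:check} shows that the first $\lceil r\rceil$ such calls occur and all reject with probability at most $d^{-2r}=n^{-4}$. A union bound over $v$ and $d$ gives $n^{-2}\le1/4$.

It remains to bound the time. A copy of $v$ created at degree $i$ is processed when $d(v)\le i$. It costs $O(\log i)$ for $\CHECK$ and, by Lemma~\ref{lem:check}, $O(1)$ in expectation for an unsuccessful $\CLEAN$. Since $p(i)$ and $q(i)$ are $O(\log n/\log i)$, each of the $O(m)$ batches of copies costs $O(\log n)$. A successful $\CLEAN$ costs $O(d(v)^2)=O(\vol(K))$, and $K$ is then removed, so these calls cost $O(m)$ in total.
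\end{proof}

\section{Removing a good cluster}\label{sec:round}
The procedure $\ROUND(K)$ first \emph{expands} $K$: as long as some $v\notin K$ satisfies
\begin{equation}\label{eq:expand}
|N(v)\cap K|>|N(v)\triangle K|+2\eps|K|,
\end{equation}
it adds $v$ to $K$. It then returns a set $S$ that contains $K$ and, independently, each $v\notin K$ with probability $\pi_v=|N(v)\cap K|/|N(v)\cup K|$.

The next two lemmas are known \cite{CCL26,LTY26}, and we prove them for completeness. Both use the following fact, which holds because splitting an optimal cluster cannot help:
\begin{equation}\label{eq:half}
\text{if $B\subseteq C\in\Cs$, then at least half of the pairs between $B$ and $C\setminus B$ are edges.}
\end{equation}

\begin{lemma}\label{lem:inside}
An $\eps$-good set $K$ lies in a cluster $C\in\Cs$, and $|C\setminus K|\le2\eps|K|$.
\end{lemma}
\begin{proof}
Let $k=|K|$. Suppose that $K$ contains $h$ non-edges, and $s$ pairs separated by $\Cs$. Making $K$ a cluster of its own cannot improve $\Cs$, so $s-h\le\err(K)\le\cost(K)$. Hence $s\le h+\cost(K)=\sum_{v\in K}|N(v)\triangle K|\le\eps k^2$. The average of $|K\setminus C(v)|$ over $v\in K$ is $2s/k$, so some $C\in\Cs$ has $|K\setminus C|\le2\eps k$. Applying \eqref{eq:half} to $B=K\cap C$ gives $|C\setminus K|\le2\eps k$.

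Now move all of $K\setminus C$ into $C$. Before the move, each moved vertex has at least $(1-3\eps)k$ violated edges to $K\cap C$. Afterwards it lies in at most $3\eps k$ violated pairs. Since $\eps<1/6$, optimality forces $K\setminus C=\emptyset$.
\end{proof}

\begin{lemma}\label{lem:expand}
Throughout the expansion, $K\subseteq C$ and at most $\eps|K|^2$ edges leave $K$.
\end{lemma}
\begin{proof}
Both statements hold at the start, and by \eqref{eq:half} they imply $|C\setminus K|\le2\eps|K|$. So a vertex $v$ satisfying \eqref{eq:expand} has $|N(v)\cap C|>|N(v)\triangle C|$. It lies in $C$, as otherwise moving it there would improve $\Cs$. It also has more edges into $K$ than elsewhere, so adding it lowers the number of edges leaving $K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Let $K$ be the expanded set. Put $k=|K|$, $R=C\setminus K$ and $b_v=|N(v)\cap K|$. Since $\pi_v\le b_v/k$, Lemma~\ref{lem:expand} gives $\sum_{v\notin K}\pi_v\le\eps k$. Since \eqref{eq:expand} now fails, each $v\notin K$ has $2b_v\le|N(v)\cup K|+2\eps k$, so $\pi_v\le\frac12+\eps$. We express both cost and gain through
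\[
X=\sum_{v\notin C}b_v\qquad\text{and}\qquad Y=k\sum_{v\in R}(1-\pi_v).
\]

A pair counted in $\cost(S)$ but not in $\err(S)$ is one that $S$ and $\Cs$ decide differently. It therefore joins some $v\in S\setminus C$ to $N(v)\cup S$, or some $v\in R\setminus S$ to $S$. By independence,
\[
\E[\cost(S)]-\E[\err(S)]\le\sum_{v\notin C}\pi_v\bigl(|N(v)\cup K|+\eps k\bigr)+\sum_{v\in R}(1-\pi_v)(k+\eps k)\le(1+\eps)(X+Y).
\]

On the other hand, the $X$ edges from $K$ to $V\setminus C$ are errors touching $S$. So are the $k-b_v$ non-edges from each $v\in R$ to $K$. If such a $v$ is in $S$, so are its edges leaving $C$, of which there are at least $|N(v)\setminus K|-|R|$. The definition of $\pi_v$ says that $k-b_v+\pi_v|N(v)\setminus K|=(1-\pi_v)k$. Therefore
\[
\E[\err(S)]\ge X+Y-|R|\sum_{v\in R}\pi_v\ge X+Y-\eps k|R|\ge\tfrac35(X+Y),
\]
where the last step uses $Y\ge(\frac12-\eps)k|R|$ and $\eps\le\frac17$. Together, the two bounds give
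\[
\E[\cost(S)]\le\bigl(1+\tfrac87\cdot\tfrac53\bigr)\E[\err(S)]\le2.91\,\E[\gain(S)].
\]

For the running time, keep a counter $b_v$ for each neighbour of $K$. Condition \eqref{eq:expand} reads $3b_v-d(v)>(1+2\eps)|K|$, so it can become true only when $b_v$ increases. Scheduling one test per increment takes time $O(\vol(S))$, and so does drawing $S$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A linear time variant}\label{sec:linear}
Two changes make $Q$, $\CHECK$ and $\ROUND$ unnecessary. First, we look for a good set only at a random vertex $u$. That takes time $O(\vol(N(u)))$, which an equally likely pivot step at $u$ pays for. Second, we leave the good set in the graph and only correct pairs that are certain to be errors. The corrections resemble a kernelization rule of Cao and Chen \cite{CC10}. Editing pairs before pivoting also appears, with a different rule, in \cite{Vel22}.

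\begin{algorithm}[H]
\caption{Pivot or edit}\label{alg:edit}
\begin{algorithmic}[1]
\While{$G$ has a vertex}
  \State Draw a uniformly random vertex $u$ and toss a fair coin.
  \If{heads}
    \State Output $N(u)$ and remove it from $G$.
  \ElsIf{$K=\CLEAN(u)$ is non-empty}
    \State Insert all missing edges inside $K$.
    \State For each $w\notin K$ with $|N(w)\cap K|<|K|/3$, delete the edges from $w$ to $K$.
  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

Better ratios are known in linear time \cite{CCL26}. The interest of the next theorem is that it needs only Lemmas~\ref{lem:count}, \ref{lem:T}, \ref{lem:clean} and~\ref{lem:inside}.

\begin{theorem}
Algorithm~\ref{alg:edit} returns a clustering of expected cost at most $2.997\opt(G)$ in expected time $O(m)$.
\end{theorem}
\begin{proof}
Let $C\supseteq K$ be as in Lemma~\ref{lem:inside}. By \eqref{eq:half}, each $w\in C$ has $|N(w)\cap K|\ge|C|/2-|C\setminus K|\ge(\frac12-\eps)|K|>|K|/3$. So every edited pair is an error, and each edit lowers the optimum by one. We charge one unit per edit and $\cost(N(u))$ per pivot step. The total charge bounds the cost of the output in the input graph.

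Fix a round, and let $F$ be the number of edits that tails would cause, summed over all $u$. We claim that $L\le36W+3F$. The sum $L$ has one term $|C|$ for each ordered error $(v,w)$ with $v$ in the core $A$ of a very good $C\in\Cs$. The terms with $|C|<36\,e(w)$ add up to at most $36W$. Consider any other term, so that $e(w)\le|C|/36$. For $u\in A\cap N(v)$, Lemmas~\ref{lem:clean} and~\ref{lem:inside} give $v\in A\cap N(u)\subseteq K\subseteq C$.
\begin{itemize}
\item If $w\notin C$, then $|N(w)\cap K|\le e(w)<|K|/3$, so the edge $vw$ is deleted.
\item If $w\in C$, then $w\in A$, so the edge $vw$ is inserted whenever $u$ is also in $N(w)$.
\end{itemize}
Either way, at least $\frac{33}{36}|C|\ge\frac23|C|$ choices of $u$ edit $vw$. Each pair has two orders, so these terms add up to at most $3F$, which proves the claim.

Lemma~\ref{lem:T} now gives $T\le253W+3F$, and hence $3T+F\le2.997\,(T+W/3+F)$. By Lemma~\ref{lem:count}, the expected charge of the round is thus at most $2.997$ times the expected decrease of the optimum. Summing over the rounds gives the ratio.

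By marking $N(u)$ and scanning the adjacency lists of its vertices, we can carry out a round in time $O(\vol(N(u)))$. With probability $1/2$ the round removes $N(u)$. There are at most $\opt(G)\le m$ edits, so the removed clusters have total volume $O(m)$, and the expected time is $O(m)$.
\end{proof}

\end{document}
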